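# Square, Reciprocal, Cube: the Univariate Functions Needed in Separable MINLPs

Claude

*Autonomous unpublished manuscript*

Outer approximation benefits from extended formulations in which each nonlinear constraint involves one univariate convex function. We ask which univariate functions such formulations need. We show that the cube alone gives an exact formulation, over a polytope, of every smooth semialgebraic function with positive definite Hessian. The square and the reciprocal together give one of every compact convex semialgebraic set with smooth, positively curved boundary. This strengthens Scheiderer's theorem that such sets are second-order cone representable. We then determine which nonsingular algebraic functions with positive second derivative can replace the cube or the reciprocal when squares are available. In particular, given squares, every rational function or rational power with positive second derivative on an open interval is interchangeable with exactly one of the square, the reciprocal and the cube. The results concern the existence of formulations and do not bound their size.

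*Key words:* Mixed-Integer Nonlinear Programming, Separability, Extended Formulations.

## 1 Introduction

Outer approximation (Duran and Grossmann, 1986) solves a convex mixed-integer nonlinear program (MINLP) through relaxations made of tangents. Its behavior depends on how the problem is written. Following Tawarmalani and Sahinidis (2005), Hijazi, Bonami and Ouorou (2014) give each univariate summand of a separable constraint its own variable. On one example, this reduces the number of linearization points needed from $2^n$ to two. They also observe that most convex benchmark problems are separable. Their three applications use only two nonlinear functions: the square, for shipping costs, and the reciprocal, for queueing delays.

In this paper, we ask what a fixed stock of univariate functions can express. A *term* is a real analytic function $g$ on an open interval $I_g$, with $g''>0$. The *square* is $s^2$ on $\mathbb R$. The *reciprocal* and the *cube* are $1/s$ and $s^3$ on $(0,\infty)$. Given a set $\mathcal G$ of terms, a *$\mathcal G$-formulation* of $S\subseteq\mathbb R^d$ is a finite system

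$$
\begin{array}{ll}
A(z,w,s,t)\le b,&\\
g_j(s_j)\le t_j,\quad l_j\le s_j\le u_j,& j=1,\dots,k,
\end{array}\tag{EF}
$$

with real coefficients, $g_j\in\mathcal G$ and $[l_j,u_j]\subset I_{g_j}$, whose projection on $z$ is $S$. A formulation of a function over a set is a formulation of its epigraph over that set. Substituting (EF) for a constraint of a MINLP preserves the integer variables and the continuous relaxation.

Since convex quadratic constraints are widely supported, we treat the square as free when comparing terms. We write $f\preceq g$ if $f$ has a $\{g,\text{square}\}$-formulation over every compact subinterval of $I_f$. This relation is transitive. We write $f\equiv g$ if it holds in both directions.

We prove three results. First, cubes alone formulate every smooth semialgebraic function with positive definite Hessian over a polytope (Theorem 3.4). Second, squares and reciprocals formulate every compact convex semialgebraic set with smooth, positively curved boundary (Theorem 3.9). Third, for nonsingular algebraic terms, we give necessary and sufficient conditions for equivalence to the cube and to the reciprocal (Theorem 4.1). For rational functions and rational powers there are exactly three classes:

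$$\text{square}\ \prec\ \text{reciprocal}\ \prec\ \text{cube}.$$

For instance, $s^4$, $s^{-2}$ and $s^{3/2}$ on $(0,\infty)$ belong to the first, second and third class respectively.

Kronqvist et al. (2018) and Lubin et al. (2018) obtain separable or conic reformulations from recognizable structure in the constraints. The closest general results concern conic representations. Helton and Nie (2009) gave semidefinite representations of smooth, positively curved convex semialgebraic bodies. Scheiderer (2025, Theorem 1.2) showed that second-order cones suffice. Our three terms are second-order cone representable (Ben-Tal and Nemirovski, 2001), so each of Theorems 3.4 and 3.9 implies that theorem. Our conclusions are stronger, since even a truncated second-order cone has no formulation (EF). Conic representability does not distinguish between algebraic terms, because every closed convex semialgebraic subset of the plane is second-order cone representable (Scheiderer, 2021).

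Section 2 gives two obstructions to reformulation. Section 3 contains the constructions and Section 4 the classification. Section 5 treats perspective functions.

Throughout, a *Nash* function is an analytic function with semialgebraic graph. This is equivalent to being $C^\infty$ and semialgebraic. The letters $c,C$ denote positive constants that may change from line to line. For standard real algebraic geometry we refer to Bochnak et al. (1998).

## 2 Obstructions to Reformulation

The outer approximation constraint of a term $g$ at $b\in I_g$ is $T^g_b\ge0$, where

$$T^g_b(s,t)=t-g(b)-g'(b)(s-b).$$

The supremum of all the tangents is a convex function equal to $g$ on $I_g$. Hence, for each $b$, there is $c>0$ such that every point satisfying all these constraints also satisfies

$$T^g_b(s,t)\ge c\min\{(s-b)^2,|s-b|\}.\tag{1}$$

What a term can express depends on whether these constraints remain valid when its graph is continued beyond $I_g$.

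We call $g$ *algebraic* if its graph lies on a curve $h(s,t)=0$, with $h$ an irreducible polynomial and $\partial h/\partial t\ne0$ along the graph. Let $Y$ be the set of real points of the nonsingular projective model of this curve. We regard $Y$ as a compact nonsingular real algebraic subset of some $\mathbb R^N$. It is a finite union of circles.

The natural map $\gamma$ from $Y$ to the plane is defined outside finitely many *poles*, and is proper there. Each point of the graph has exactly one preimage, and these preimages form an arc. We use the following vocabulary.

- The *loop* of $g$ is the circle containing this arc.
- The *branch* of $g$ is the connected component of the loop minus its poles that contains the arc.
- A subset of $Y$ is *supported* if $T^g_b\circ\gamma\ge0$ at all its non-pole points, for every $b\in I_g$.

For a rational function, $Y=\mathbb R\cup\{\infty\}$ and the branch is the largest pole-free real interval containing $I_g$. The loop of the square is supported. The branch of the reciprocal is supported, but its loop is not. The branch of the cube is not supported.

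More generally, a term is *one-sided* if there are an analytic one-dimensional manifold $B$ without boundary and a proper analytic map $\gamma:B\to\mathbb R^2$ such that each point of the graph has exactly one preimage and all the functions $T^g_b\circ\gamma$ are nonnegative. By (1), each of these functions is then proper and has exactly one zero. Algebraic terms with supported branch are one-sided, and so are $e^s$ and $-\log s$.

**Example 1** *A constraint out of reach of the usual terms.* Consider

$$E=\{(x,y):1\le x\le2,\ x^3\le y\}.$$

We show that no finite system of linear constraints and convex constraints in squares, reciprocals, exponentials and logarithms, of the form (EF), projects onto $E$. The first step is to split the slack of a tangent among the terms.

**Lemma 2.1.** *Suppose that a term $f$ has a $\mathcal G$-formulation over a nondegenerate interval. Then there are an open subinterval $U$, finitely many $g_j\in\mathcal G$, analytic maps $s_j:U\to I_{g_j}$ and numbers $\lambda_j(a)>0$ such that*

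$$T^f_a(x,f(x))=\sum_j\lambda_j(a)\,T^{g_j}_{s_j(a)}\big(s_j(x),g_j(s_j(x))\big)\qquad\forall x,a\in U.\tag{2}$$

*If all the terms are algebraic, the $s_j$ can be taken Nash.*

*Proof.* The system (EF) is definable in the o-minimal structure $\mathbb R_{\rm an}$. In this structure, choices can be made definably, and definable functions of one variable are analytic outside a finite set (van den Dries and Miller, 1996). The same holds for semialgebraic sets. So, on some open interval $U$, there is an analytic map $\zeta$ such that $\zeta(x)$ solves (EF) and projects to $(x,f(x))$.

Shrink $U$ so that each inequality is tight throughout or slack throughout, and each coordinate $s_j(x)$ is constant or injective. Let $J$ index the tight nonlinear constraints with injective $s_j$, and let $L$ be the affine hull of $\zeta(U)$. All other tight constraints hold identically on $L$. Thus, near $\zeta(a)$, a point of $L$ is feasible as soon as it satisfies the constraints in $J$.

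It follows that $\zeta(a)$ minimizes $T^f_a$ on $L$ subject to these constraints. They hold strictly at the midpoint of two distinct points of $\zeta(U)$. The Karush–Kuhn–Tucker conditions therefore give $\lambda_j(a)\ge0$ with

$$T^f_a(x,y)=\sum_{j\in J}\lambda_j(a)\,T^{g_j}_{s_j(a)}(s_j,t_j)\quad\text{on }L.$$

Choose the multipliers definably and shrink $U$ so that each is positive or identically zero. Discard the latter and evaluate at $\zeta(x)$. □

The second step uses a theorem of Sullivan (1971): the link of every point of a real analytic set has even Euler characteristic.

**Lemma 2.2.** *Let $W$ be an analytic manifold and let $M\subseteq W\times\mathbb R$ be defined by finitely many analytic equations. Suppose that the projection $M\to\mathbb R$ is proper, and that each point of a nonempty open interval $U$ has exactly one preimage. Then the projection is onto.*

*Proof.* Suppose that $a'$ has no preimage, and take $a\in U$. The part $M'$ of $M$ over the closed interval between $a'$ and $a$ is compact and semianalytic. Triangulate it (Łojasiewicz, 1964), with the point over $a$ as a vertex. This point is the end of an arc, so its link has Euler characteristic one. Near every other point, $M'$ agrees with $M$, so the link has even Euler characteristic.

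Let $\nu(\sigma)$ be the number of simplices properly containing a simplex $\sigma$. Modulo 2, this is the Euler characteristic of the link of a relative interior point of $\sigma$. Hence exactly one $\nu(\sigma)$ is odd. But $\sum_\sigma\nu(\sigma)=\sum_\tau(2^{\dim\tau+1}-2)$ is even. □

**Theorem 2.3.**

(a) *If every term of $\mathcal G$ is one-sided, the cube has no $\mathcal G$-formulation over any nondegenerate interval.*

(b) *If every term of $\mathcal G$ is algebraic with supported loop, the reciprocal has no $\mathcal G$-formulation over any nondegenerate interval.*

*Proof.* (a) Assume a formulation and apply Lemma 2.1. Let $M$ consist of the points $(\beta,x)\in\prod_jB_j\times\mathbb R$ such that

$$(x-a)^2(x+2a)=\sum_j\lambda_j(a)\,T^{g_j}_{s_j(a)}(\gamma_j(\beta_j))\qquad\forall a\in U.\tag{3}$$

These equations span a finite-dimensional space. Each summand is nonnegative and proper on $B_j$, so $M\to\mathbb R$ is proper. By (2), there is a point over each $a\in U$. It is unique, because the equation indexed by $a$ forces every summand to vanish. There is no point over $x<-2a$, which contradicts Lemma 2.2.

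(b) Apply Lemma 2.1, and let $\beta_j(x)\in Y_j$ be the point over $(s_j(x),g_j(s_j(x)))$. The Zariski closure $\Gamma$ of the Nash arc $\{(\beta(x),x):x\in U\}$ is an irreducible real algebraic curve. Only finitely many of its points have $x=0$ or some $\beta_j$ at a pole. At all its other points, (3) holds with left-hand side $(x-a)^2/(a^2x)$.

Let $W$ be the product of the loops, which is compact, and let $M=\Gamma\cap(W\times\mathbb R)$. With finitely many exceptions, there is exactly one point of $M$ over each $a\in U$, and none over each $x<0$. This again contradicts Lemma 2.2. □

Part (a) proves the claim of Example 1. We will see that, for algebraic terms and with squares available, these are the only obstructions to expressing the cube and the reciprocal.

## 3 The reformulation scheme

### 3.1 Local Formulations

Fix $\mathcal G$. A continuous function defined near $0\in\mathbb R^n$ is *local* if it has a $\mathcal G$-formulation over some box containing $0$ in its interior. Local functions are convex near $0$. They include the affine functions and are closed under sums, positive multiples, finite maxima and linear substitutions. Minimizing over some variables in a box also preserves formulations, since it projects the epigraph.

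A boundary point $p$ of a closed convex set $K\subseteq\mathbb R^{n+1}$ is *curved* if, in some affine coordinates $(x,y)$ with origin $p$, the set agrees near $p$ with $\{y\ge f(x)\}$, where $f$ is Nash and

$$f(0)=0,\qquad\nabla f(0)=0,\qquad\nabla^2f(0)\succ0.$$

We call $f$ a *profile* at $p$. This is the smoothness and curvature condition of Scheiderer (2025).

Helton and Nie (2009) assemble local representations by taking convex hulls. That operation introduces perspective functions, so we use intersections.

**Lemma 3.1.** *Let $K$ be closed and convex, and let $X$ be a polytope. If every point of $X\cap\partial K$ is curved and has a local profile, then $K\cap X$ has a formulation.*

*Proof.* Assume $K\cap X\neq\emptyset$. Fix $p\in X\cap\partial K$ and use its coordinates. For a small box $N$ around $p$, the set $K\cap N$ has a formulation and $K\cap\partial N\subset\{y>0\}$. By compactness, $K\cap\partial N$ lies in the cone $D=\{y\ge\rho\|x\|_1\}$ for some $\rho>0$.

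The set $K_p=(K\cap N)+D$ has a formulation. It contains $K$, because each point of $K\setminus N$ is a positive multiple of a point of $K\cap\partial N$. For $a$ near $0$ we have $\|\nabla f(a)\|_\infty\le\rho$, so the tangent inequality at $a$ is valid for $K_p$. Hence $K_p$ agrees with $K$ on an open neighborhood $U_p$ of $p$.

Cover $X\cap\partial K$ by finitely many $U_p$, and let $K'$ be the intersection of $X$ with the corresponding $K_p$. Then $K'\supseteq K\cap X$. Suppose that $z\in K'\setminus K$. A segment from $K\cap X$ to $z$ has a last point in $K$, and this point lies in some chosen $U_p$. The points just after it lie in $K_p\cap U_p\subseteq K$, a contradiction. □

The lemma also applies to a Nash function $f$ defined near $X$ with $\nabla^2f\succ0$ on $X$. Take its epigraph over a slightly larger polytope, intersect with $X\times[-R,R]$ for large $R$, and add the vertical ray. Thus $f$ has a formulation over $X$ if $f(a+\cdot)$ is local for every $a\in X$.

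The next two lemmas are exact penalty arguments (see Han and Mangasarian, 1979).

**Lemma 3.2.** *Let $u$ be continuous with $u(0)=0$. Let $G$ be a univariate local function that is $\varepsilon$-Lipschitz near $0$. If $\phi+\varepsilon u$ and $\phi-\varepsilon u$ are local, so is $\phi+G\circ u$.*

*Proof.* The function $G(s)+\phi(x)+\varepsilon|u(x)-s|$ is local in $(x,s)$. For small $x$, its minimum over $s$ in a fixed small interval is attained at $s=u(x)$. □

**Lemma 3.3.** *Let $w(x)\in\mathbb R^m$ be continuous with $w(0)=0$. Let $F,P_1,\dots,P_r$ be polynomials in $(x,w)$ with $F(x,w(x))=f(x)$ and $P_j(x,w(x))=0$ near $0$. Suppose that $\nabla_wF(0)=0$ and that the $\nabla_wP_j(0)$ span $\mathbb R^m$. If all the functions $F\pm\varepsilon P_j$ are local for some $\varepsilon>0$, then $f$ is local.*

*Proof.* The function $\Phi=F+\varepsilon\max_j|P_j|$ is local. For small $x$, there is $\mu$ with $\|\mu\|_1\le\varepsilon$ and $\nabla_w(F+\mu^TP)(x,w(x))=0$. Now $F+\mu^TP$ is a convex combination of the $F\pm\varepsilon P_j$. So it is convex on a fixed box and at most $\Phi$. Its minimum over $w$ in that box is $f(x)=\Phi(x,w(x))$. Hence $f(x)=\min_w\Phi(x,w)$. □

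### 3.2 Formulations by Cubes

As in Scheiderer (2025), we pass from Nash to polynomial data by the Artin–Mazur theorem (Bochnak et al., 1998, Theorem 8.4.4). It states that every connected Nash submanifold of $\mathbb R^d$ is the diffeomorphic image, under a coordinate projection, of an open subset of a nonsingular real algebraic set of the same dimension.

**Theorem 3.4.** *Let $X$ be a polytope. The following have $\{\text{cube}\}$-formulations:*

(a) *over $X$, every Nash function defined near $X$ whose Hessian is positive definite on $X$;*

(b) *$K\cap X$, for every closed convex set $K$ whose boundary points in $X$ are all curved.*

*Proof.* By Lemma 3.1, it suffices to show that a Nash function with positive definite Hessian at $0$ is local. Convex quadratics are local, because $(1+x)^3+(1-x)^3=2+6x^2$.

*Univariate polynomials.* Let $\mathcal A$ be the convex cone of polynomials $p(x)$ such that $p+\kappa x^2$ is local for all large $\kappa$. It contains the polynomials of degree at most two. If $\pm p\in\mathcal A$ and $p(0)=0$, then $(1+p)^3\in\mathcal A$. This is Lemma 3.2 with $G(s)=(1+s)^3$, $\varepsilon=4$ and $\phi=4\kappa x^2$.

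Suppose that $\mathcal A$ contains all polynomials of degree less than $d$, where $d\ge3$. Write $d=i+j+k$ with $1\le i,j,k\le d/2$, and fix $e\in\{-1,1\}$. Let $p_1,\dots,p_4$ be the polynomials $\pm x^i\pm x^j\pm x^k$ whose three signs have product $e$. Then

$$\sum_{l=1}^4(1+p_l)^3=4+12(x^{2i}+x^{2j}+x^{2k})+24e\,x^d\ \in\mathcal A.$$

At most one of $i,j,k$ equals $d/2$, so this polynomial has degree $d$ and a leading coefficient of sign $e$. Its lower-degree part can be cancelled within $\mathcal A$. Thus $\pm x^d\in\mathcal A$, and by induction $\mathcal A$ contains every polynomial.

In the local function $\pm x^d+\kappa x^2$, replace $x$ by $Rx$ and divide by $R^d$. Taking $R$ large shows that $\pm x^d+\delta x^2$ is local for every $\delta>0$ and $d\ge3$.

*Multivariate polynomials.* Powers of linear forms span the forms of each degree. So a polynomial with Hessian $H\succ0$ at $0$ equals, up to an affine function,

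$$\Big(\tfrac12x^THx-\delta\sum_l(\alpha_l^Tx)^2\Big)+\sum_l\Big(\pm(\alpha_l^Tx)^{d_l}+\delta(\alpha_l^Tx)^2\Big),\qquad d_l\ge3.$$

For small $\delta$, each bracket is local.

*Nash functions.* We may assume $f(0)=0$ and $\nabla f(0)=0$. Apply the Artin–Mazur theorem to the graph of $f$. It gives a map $w(x)\in\mathbb R^m$, with $w(0)=0$ and $w_1=f$, that solves $m$ polynomial equations $P(x,w)=0$ with $\partial_wP(0)$ invertible.

The differential of $w_1$ vanishes on $\ker P'(0)$. Hence, for a suitable constant vector $\lambda$,

$$F=w_1-\lambda^TP+\kappa|P|^2$$

satisfies $\nabla F(0)=0$. Its Hessian is positive definite on $\ker P'(0)$, because $F(x,w(x))=f(x)$. For large $\kappa$, it is positive definite on the whole space. The polynomials $F\pm\varepsilon P_j$ are then local for small $\varepsilon$, and Lemma 3.3 applies. □

### 3.3 Algebraic Carriers

From now on, $\mathcal G$ contains the square. A *carrier* is a Zariski open subset $V$ of a real algebraic set in $\mathbb R^N$, together with a nonsingular point $o\in V$ and regular functions $x_1,\dots,x_n$ that form local coordinates centered at $o$.

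Let $\mathcal O$ be the ring of rational functions on $V$ defined at $o$. Its maximal ideal $\mathfrak m$ is generated by the $x_i$. We view its elements as functions of $x$ near $0$ when calling them local. We may always shrink $V$ so that finitely many given elements are regular on it.

We call $\phi\in\mathcal O$ *coercive* on a neighborhood $B\subseteq V$ of $o$ if:

- $\phi\in\mathfrak m^2$ and its Hessian in $x$ is positive definite at $o$;
- for every neighborhood $U$ of $o$, there is $c>0$ with $\phi\ge c(1+|x|)$ on $B\setminus U$.

By default $B=V$. Estimating separately near $o$ and away from it gives the following rule:

$$
\begin{array}{c}
\text{if $\phi$ is coercive, $u\in\mathfrak m^2$ and $|u|\le C(1+\phi)$,}\\
\text{then $|u|\le C'\phi$, and $\phi\pm\varepsilon u$ is coercive for small $\varepsilon$.}
\end{array}\tag{4}
$$

The next lemma is in the spirit of Scheiderer (2001). We give a direct proof.

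**Lemma 3.5.** *A coercive function is a sum of squares of elements of $\mathfrak m$.*

*Proof.* By the Positivstellensatz (Stengle, 1974), a polynomial $p$ that is positive on a real algebraic set satisfies $\sigma_1p=1+\sigma_2$ there, with $\sigma_1,\sigma_2$ sums of squares. So $p=\sigma_1p^2(1+\sigma_2)/(1+\sigma_2)^2$ is a sum of squares of regular functions. The set $V$ is isomorphic to a real algebraic set, and $P/R=PR/R^2$. Hence every positive regular function on $V$ is a sum of squares in $\mathcal O$.

After a linear change of $x$, write $\phi=|x|^2-x^THx$ with $H_{ij}=\sum_kh_{ijk}x_k$ and $h_{ijk}\in\mathcal O$. Coercivity gives $|x|^2\le C(1+|x|^2)\phi$. Using the Frobenius norm, put

$$\kappa=C(1+|x|^2)\sum h_{ijk}^2,\qquad v=1-\|H\|^2+\kappa\phi.$$

The Cauchy–Schwarz inequality gives $v\ge1$ on $V$. Expansion gives

$$(2+\kappa|x|^2)\,\phi=v|x|^2+|x-Hx|^2+\big(\|H\|^2|x|^2-|Hx|^2\big).$$

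The last bracket is a sum of squares by Lagrange's identity. The positive functions $v$ and $(2+\kappa|x|^2)^{-1}$ are sums of squares as well, and therefore so is $\phi$. Each summand vanishes at $o$. □

**Lemma 3.6.** *A coercive function is local, using squares only.*

*Proof.* Let $z$ denote the ambient coordinates, with $o=0$. Put

$$\xi=\frac{(2z,\,1-|z|^2)}{1+|z|^2},\qquad\eta=\xi-\xi(o).$$

Then $|\xi|^2=1$, and every element of $\mathcal O$ is a quotient of polynomials in $\xi$ whose denominator is nonzero at $o$.

Write $\phi=\sum_lu_l^2$ by Lemma 3.5, and put $b_i=x_i/(1+\phi)$. The $b_i$ are bounded. By (4) and Lemma 3.5, for small $\delta>0$,

$$\phi=\delta\Big(|\eta|^2+\sum_lu_l^2+\sum_ib_i^2+\sum_{i,l}(b_iu_l)^2\Big)+\sum_kv_k^2,\qquad v_k\in\mathfrak m.$$

Choose $d$ to bound the degrees in $\xi$ of the numerators and denominators of all the functions being squared. Let $d$ also bound the degrees of equations, with independent gradients, that define $\xi(V)$ near $\xi(o)$.

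Replace $|\eta|^2$ by $d^{-1}\sum_{r=0}^{d-1}|\eta|^2|\xi|^{2r}$. This is a positive combination of all the $(\eta_j\xi^\alpha)^2$ with $|\alpha|<d$. We obtain $\phi=|w|^2$, with $w_1,\dots,w_m\in\mathfrak m$ satisfying:

1. the space $L=\operatorname{span}(1,w_1,\dots,w_m)$ contains all polynomials in $\xi$ of degree at most $d$;
2. each $w_i$ is a quotient of two such polynomials, with denominator nonzero at $o$;
3. $x_i=b_i+\sum_l(b_iu_l)u_l=q_i(w)$, for a polynomial $q_i$ of degree at most two.

Let $Q_1,\dots,Q_r$ span the polynomials of degree at most two that vanish on $w(x)$ for all small $x$. We claim that the $\nabla Q_j(0)$ and $\nabla q_i(0)$ span $\mathbb R^m$.

Let $\omega$ be orthogonal to all of them. The rules $\partial1=0$ and $\partial w_i=\omega_i$ define a linear functional on $L$, because linear relations are spanned by the $Q_j$. Quadratic relations are spanned by them too, so

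$$\partial(pq)=p(o)\,\partial q+q(o)\,\partial p\qquad\text{whenever }p,q,pq\in L.$$

By property 1 and induction, $\partial P(\xi)=\nabla P(\xi(o))^T\partial\xi$ whenever $\deg P\le d$. Applying this to the equations of $\xi(V)$ shows that $\partial\xi$ is a tangent vector. It is therefore the derivative of $\xi(x)$ at $0$ in some direction $e\in\mathbb R^n$. Property 2 and the product rule give $\omega=w'(0)e$. Property 3 gives $e=q'(0)\omega=0$, which proves the claim.

Apply Lemma 3.3 with $F=|w|^2$ and the equations $Q_j(w)=0$ and $x_i-q_i(w)=0$. For small $\varepsilon$, the required functions are convex quadratics. □

A further term helps when it is negative at distant points of the carrier, since subtracting it can then restore coercivity.

**Lemma 3.7.** *Let $y,s,t\in\mathfrak m$, with $t=G(s)$ near $o$ for a local analytic function $G$ such that $G'(0)=0$. Suppose that $\phi=y-\lambda t$ is coercive for some $\lambda>0$, and that $|s|\le C(1+\phi)$ on $V$. Then $y$ is local.*

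*Proof.* Let $\ell(x)$ be the linear part of $s$. By (4), the functions $\phi\pm\varepsilon(s-\ell)$ are coercive for small $\varepsilon>0$. By Lemma 3.6, the functions $\phi\pm\varepsilon s$ are local. Since $\lambda G$ is $\varepsilon$-Lipschitz near $0$, Lemma 3.2 applies to $y=\phi+\lambda G(s)$. □

### 3.4 Formulations by Squares and Reciprocals

The reciprocal allows us to discard unwanted components of a carrier. A square root removes them but duplicates the component we keep. The negative branch of the hyperbola then distinguishes the two copies.

**Lemma 3.8.** *Let $y$ be coercive on a neighborhood $B$ of $o$ in a carrier $V_0$. Suppose that a polynomial $\sigma$ is positive on $B$, negative on $V_0\setminus B$, and satisfies $\sigma+1/\sigma\le C(1+y)$ on $B$. Then $y$ is local, using squares and reciprocals.*

*Proof.* Normalize $\sigma(o)=1$, and take the carrier

$$V=\{(z,u):z\in V_0,\ u^2=\sigma(z)\}$$

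with base point $(o,1)$. It consists of two copies of $B$, according to the sign of $u$. Put $s=u-1$ and $t=u-2+1/u$. Then $t=G(s)$ for the local function $G(s)=1/(1+s)-1+s$, and $|s|,|t|\le C(1+y)$.

On the copy $u>0$, rule (4) gives $y-\lambda t\ge y/2$ for small $\lambda>0$. On the copy $u<0$, we have $t\le-4$, so $y-\lambda t\ge y+4\lambda$. Thus $y-\lambda t$ is coercive on $V$, and Lemma 3.7 applies. □

**Theorem 3.9.** *Let $K\subset\mathbb R^{n+1}$, $n\ge1$, be a compact convex semialgebraic set whose boundary points are all curved. Then $K$ has a $\{\text{square},\text{reciprocal}\}$-formulation.*

*Proof.* The boundary $\partial K$ is a compact connected Nash manifold. By the Artin–Mazur theorem, it is the diffeomorphic projection of a compact open subset $B$ of a nonsingular real algebraic set $V_0$.

Choose $R$ with $B\subset\{|z|<R\}$. By Weierstrass approximation, some polynomial $\sigma_0$ exceeds $1$ on $B$ and is negative on $(V_0\setminus B)\cap\{|z|\le2R\}$. For large $k$, the polynomial $\sigma=\sigma_0-(|z|/R)^{2k}$ is positive on $B$ and negative on $V_0\setminus B$.

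Fix $p\in\partial K$, with its coordinates $(x,y)$, and let $o\in B$ lie over $p$. Since $y>0$ on $\partial K\setminus\{p\}$ and $B$ is compact, $y$ is coercive on $B$. Lemma 3.8 shows that the profile at $p$ is local. Lemma 3.1 completes the proof. □

## 4 Classification of Terms

### 4.1 Algebraic terms

**Theorem 4.1.** *Let $g$ be an algebraic term.*

(a) *We always have $g\preceq\text{cube}$. We have $\text{cube}\preceq g$ if and only if the branch of $g$ is not supported.*

(b) *We have $g\preceq\text{reciprocal}$ if and only if the branch of $g$ is supported. We have $\text{reciprocal}\preceq g$ if and only if the loop of $g$ is not supported.*

(c) *If all of $Y$ is supported, then $g\preceq\text{square}$.*

*Proof.* For $b\in I_g$, let $\beta_b\in Y$ lie over $(b,g(b))$. Write $\gamma=(\gamma_1,\gamma_2)$ and put

$$s_b=\gamma_1-b,\qquad t_b=T^g_b\circ\gamma,\qquad G_b(s)=g(b+s)-g(b)-g'(b)s.$$

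Near $\beta_b$, the function $s_b$ is a coordinate and $t_b=G_b(s_b)$.

For each closed arc $A$ of the loop with distinct ends, there is a polynomial $\sigma_A$ that is positive in the interior of $A$, negative on $Y\setminus A$, and has simple zeros on $Y$ at the ends. Indeed, approximate a smooth function with these properties in the $C^1$ norm, and restore the two zeros by subtracting a small affine function. When $A$ is the whole loop, we take $\sigma_A$ positive on $A$ and negative on $Y\setminus A$.

*Expressing $g$ by the three terms.* The relation $g\preceq\text{cube}$ follows from Theorem 3.4. For the other two, let $V_0$ be $Y$ without its poles, with base point $\beta_b$ and coordinate $s_b$.

If $Y$ is supported, then (1) and the properness of $\gamma$ make $t_b$ coercive on $V_0$. Lemmas 3.6 and 3.1 give (c).

If the branch $B$ is supported, then $t_b$ is coercive on $B$. Let $A$ be the closure of $B$. At each end of $B$, the rational function $t_b$ has a pole, while $\sigma_A$ has at most a simple zero. Hence $\sigma_A+1/\sigma_A\le C(1+t_b)$ on $B$. Lemmas 3.8 and 3.1 give $g\preceq\text{reciprocal}$.

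*Expressing the cube and the reciprocal by $g$.* Suppose that $t_b(\beta')<0$ for some $b\in I_g$ and some non-pole point $\beta'$ of the loop. Let $A$ be an arc from $\beta_b$ to $\beta'$. If $\beta'$ lies on the branch, choose $A$ free of poles.

Let $\omega$ be a nonnegative polynomial whose zeros on $Y$ are exactly the poles in $A$, of order so high that $\omega\gamma$ is bounded on $A$. Put $\theta=\delta\sigma_A/\omega$. Choose $\delta>0$ so small that $\theta>-4$ on $V_0$ and, if $A$ has no pole, $\theta\le1$. On $A\cap V_0$ we have

$$|s_b|\le C(1+\theta),\qquad t_b\le C\theta.\tag{5}$$

Indeed, $t_b=O(\theta^2)$ near $\beta_b$, and $t_b<0$ near $\beta'$, while $s_b$ is bounded near both. On the rest of $A$, the polynomial $\sigma_A$ is bounded away from zero, and both estimates follow from the choice of $\omega$.

We define a carrier $V$ and a function $y$ in each of two cases.

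- For the reciprocal, put $y=x^2/(1+x)$ and $V=\{(\beta,x):\beta\in V_0,\ x\ne-1,\ \theta(\beta)=y\}$. Since $y\le-4$ when $x<-1$, all points of $V$ have $x>-1$.
- For the cube, when $A$ has no pole, put $y=x^2+x^3/3$ and $V=\{(\beta,x):\beta\in V_0,\ \theta(\beta)=x^2\}$. All points of $V$ have $|x|\le1$.

In both cases, every point of $V$ satisfies

$$\beta\in A,\qquad y\ge\tfrac23\theta\ge0,\qquad|x|\le1+\theta.$$

Since $\theta$ has a simple zero at $\beta_b$, the point $o=(\beta_b,0)$ is nonsingular and $x$ is a coordinate there.

For small $\lambda>0$, (5) gives $\phi:=y-\lambda t_b\ge\theta/2$. Near $o$, we have $\phi=x^2+O(x^3)$. A point of $V$ with small $\theta$ is close to $o$ or to $(\beta',0)$, and $\phi(\beta',0)=-\lambda t_b(\beta')>0$. Hence $\phi$ is coercive, and $|s_b|\le C(1+\phi)$.

By Lemma 3.7 with $G=G_b$, the function $y$ is local using $g$ and squares. Up to an affine function, $y$ is $1/(1+x)$ or $(1+x)^3/3$. By scaling, we obtain formulations near every positive argument, and Lemma 3.1 assembles them.

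*Necessity.* The square is one-sided and has a supported loop. If the branch of $g$ is supported, Theorem 2.3(a) excludes $\text{cube}\preceq g$. If its loop is supported, Theorem 2.3(b) excludes $\text{reciprocal}\preceq g$. Finally, if the branch is not supported, $g\preceq\text{reciprocal}$ would imply $\text{cube}\preceq\text{reciprocal}$, contrary to Theorem 2.3(a). □

**Corollary 4.2.**

(a) *A set of algebraic terms containing the square formulates everything in Theorem 3.4 if and only if one of its members has an unsupported branch.*

(b) *An algebraic term with $Y$ connected is equivalent to exactly one of the square, the reciprocal and the cube. In particular, this holds for terms that are rational functions or rational powers.*

*Proof.* Part (a) follows from Theorems 2.3(a), 3.4 and 4.1(a). In (b), the loop is all of $Y$. Either it is supported, or only the branch is, or neither is. Theorem 4.1 gives the respective equivalences, and Theorem 2.3 shows that the classes are distinct. For rational functions and powers, $Y$ is a real projective line. □

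### 4.2 Powers and polynomials

Let $r=p/q\notin\{0,1\}$ be in lowest terms, with $q>0$. On any open interval of $(0,\infty)$, the convex one of $\pm s^r$ has the parametrization $\gamma(\tau)=(\tau^q,\pm\tau^p)$. Table 1 gives its class.

| Term | Condition | Class | Examples |
|---|---|---|---|
| $s^r$, $r>1$ | $p$ even | square | $s^4$, $s^{4/3}$ |
| $-s^r$, $0<r<1$ | $q$ even | square | $-s^{1/2}$, $-s^{3/4}$ |
| $s^r$, $r<0$ | none | reciprocal | $s^{-2}$, $s^{-1/2}$ |
| $s^r$, $r>1$ | $p$ odd | cube | $s^5$, $s^{3/2}$ |
| $-s^r$, $0<r<1$ | $q$ odd | cube | $-s^{1/3}$, $-s^{2/3}$ |

Table 1: Classes of rational powers.

In the first two rows, the whole curve bounds a convex set. In the third, the branch is $\tau>0$ and is supported. There $T_b^g\circ\gamma$ tends to $-\infty$ as $\tau\to0^-$ if $p$ is odd, and as $\tau\to-\infty$ otherwise. In the last two rows, the branch is the whole real line, and $T_b^g\circ\gamma\to-\infty$ as $\tau\to-\infty$.

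**Example 1 (continued).** The set $E$ can be formulated with squares and $s^{3/2}$, but not with squares and $s^{4/3}$. The interval of a term can matter too. On $(1,\infty)$, the polynomial $s^4-2s^2$ agrees with its convex envelope over $\mathbb R$, so it is equivalent to the square. On $(0.9,\infty)$, its tangents at points $b<1$ pass above the point $(-1,-1)$ of its branch, so it is equivalent to the cube.

### 4.3 Queueing constraints

The routing and service design problems of Hijazi et al. (2014) use $1/(c-x)$ and $-v/(1+v)=1/(1+v)-1$. Both are affine transforms of the reciprocal. By Theorem 2.3(b), the conic description of the delay in that paper cannot be replaced by bounded convex quadratic constraints, whatever continuous variables are added. By Theorem 3.9, either queueing function together with squares expresses every compact convex semialgebraic set with curved boundary. By Theorem 2.3(a), they still cannot express $E$.

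## 5 Limits for perspective formulations

Hijazi et al. (2014) single out two nonseparable structures: the perspective functions of Frangioni and Gentile (2006), such as $x^2/z$, and the function $-\sqrt{x_1x_2}$ of the trimloss instances. Both have singular Hessians. They show that the curvature hypothesis of Theorem 3.4 cannot simply be dropped.

**Proposition 5.1.** *If a set has a $\mathcal G$-formulation, for any set $\mathcal G$ of terms, then its one-dimensional faces have finitely many directions.*

*Proof.* For each such face $F$, lift two distinct points of $F$ to solutions of (EF). Let $m_F$ be their midpoint and $d_F$ their difference. A linear inequality tight at $m_F$ is constant along $d_F$. By strict convexity, so are both variables of a nonlinear constraint tight at $m_F$.

Suppose that the same constraints are tight at $m_F$ and $m_{F'}$. Then $m_F\pm\varepsilon d_{F'}$ is feasible for small $\varepsilon$. Since $F$ is a face, both points project into $F$. Hence $F'$ is parallel to $F$. There are finitely many sets of tight constraints. □

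Consider either function over a full-dimensional box in the open positive quadrant. Each ray from the origin through the interior of the box gives a one-dimensional face of the epigraph, and these faces have different directions. So neither function has a formulation (EF). The same argument applies to a truncated three-dimensional second-order cone.

## 6 Conclusion

What an algebraic term can express depends on points of its curve that the optimization problem never uses. If the curve passes below a tangent before reaching infinity, the term and the square formulate every curved semialgebraic constraint over a polytope. If its loop does so only after passing through infinity, the term is equivalent to the queueing delay.

Several questions remain open. We have not classified terms whose loop is supported while another circle of $Y$ is not. Theorem 4.1 only places them strictly below the reciprocal. For transcendental terms we have obstructions, but no classification. Finally, our constructions rely on compactness and small penalty parameters, so their use in outer approximation would require bounds on size and conditioning.
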